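# A short proof of the sample complexity bound for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Reaiche's upper bound on the sample complexity of the Sample Average Approximation (SAA) method for stochastic programs with $T\ge 3$ stages. The proof treats the SAA problem as a single finite-dimensional program on the scenario tree. One telescoping identity then replaces the backward recursion of errors, and Weierstrass' theorem replaces the set-valued analysis. We obtain the constant $8$ stated in the exponent of the bound, where the original argument yields $128$.

**Keywords:** Multistage stochastic programming, Sample average approximation, Sample complexity, Scenario tree

## 1 Introduction

This note concerns the $T$-stage stochastic program with independent random data $\xi_2,\dots,\xi_T$,

$$\min_{x_1\in X_1}\{f(x_1):=F_1(x_1)+\mathcal Q_2(x_1)\}, \tag{1}$$

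where $\mathcal Q_{T+1}:=0$ and, for $t=2,\dots,T$,

$$Q_t(x,\xi):=\inf_{y\in X_t(x,\xi)}\{F_t(y,\xi)+\mathcal Q_{t+1}(y)\},\qquad \mathcal Q_t(x):=\mathbb E\,Q_t(x,\xi_t). \tag{2}$$

The costs $F_t$ are continuous, the constraints $X_t(x,\xi)\subseteq\mathbb R^{n_t}$ are measurable multifunctions, and $X_1\subseteq\mathbb R^{n_1}$ is nonempty and closed.

Under *identical conditional sampling* one draws $N_t$ copies $\xi_t^1,\dots,\xi_t^{N_t}$ of each $\xi_t$, all independent, and replaces every expectation in (2) by the corresponding sample mean. This turns $f$ into the SAA objective $\hat f$. Let $S^\epsilon$ be the set of $\epsilon$-minimizers of $f$ on $X_1$, and $\hat S^\delta$ the set of $\delta$-minimizers of $\hat f$. The question is which sample sizes ensure that $\emptyset\ne\hat S^\delta\subseteq S^\epsilon$ with high probability.

In [8] and [9, Section 5.8.2] this was answered for $T=3$ and deterministic Lipschitz constants. In [7, Theorems 3 and 4] Reaiche treated every $T\ge3$, random Lipschitz constants and $\delta=0$. That proof propagates uniform errors backward through (2) and imports a uniform exponential bound from [9]. It uses two further inductions over the stages: one for the finiteness of the value functions, and one, based on Berge's maximum theorem, for the existence of SAA solutions. The backward recursion of errors also appears in recent work [5, Appendix C.3].

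The proof below never estimates the SAA value functions of the intermediate stages. It rests on one covering lemma and one identity, and it uses no result from [7, 8, 9].

Its ingredients have well-known origins. The identity is a scenario-tree form of the performance difference lemma [3]. The same telescoping underlies the ideal penalties of [2] and the gap identity of [5]. Comparison with a single true solution is used for static problems in [4]. The sum of the sampling errors along the optimal policy appears, as a limit law, in [6, Remark 4.4], and we bound it by Azuma's method [1]. The volume and Chernoff estimates are textbook arguments.

Section 2 proves the covering lemma, Section 3 proves the two theorems of [7], and Section 4 concludes. An appendix, which the proofs do not use, shows that two qualifications in our statements are necessary.

## 2 An Estimate for Static and Two-Stage Problems

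Let $\mathcal X\subseteq\mathbb R^n$ be a nonempty compact set of diameter $D$. Let $Q(x,\xi)$ be a random function on $\mathcal X$ with mean $\mathcal Q(x)$. We assume:

**(A1)** For some $\sigma>0$, $\ \mathbb E\exp\{s(Q(x,\xi)-\mathcal Q(x))\}\le\exp\{\sigma^2s^2/2\}$ for all $x\in\mathcal X$ and $s\in\mathbb R$.

**(A2)** For a.e. $\xi$, $\ |Q(x,\xi)-Q(x',\xi)|\le\chi(\xi)\|x-x'\|$ for all $x,x'\in\mathcal X$, where $\chi(\xi)\ge0$ has a finite moment generating function near zero.

A difference is finite only if its terms are. Hence $\mathcal Q$ and, for a.e. $\xi$, $Q(\cdot,\xi)$ are finite on $\mathcal X$. Taking expectations in (A2) shows that $\mathcal Q$ is Lipschitz with constant $L:=\mathbb E\chi(\xi)$.

Fix $\gamma>1$. For an i.i.d. sample $\xi^1,\dots,\xi^N$, define the sampling error $\Delta$ and the event $G$ by

$$\Delta(x):=\frac1N\sum_{j=1}^NQ(x,\xi^j)-\mathcal Q(x),\qquad G:=\Big[\frac1N\sum_{j=1}^N\chi(\xi^j)\le\gamma L\Big].$$

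By independence and (A1),

$$\mathbb E\,e^{\lambda\Delta(x)}\le e^{\lambda^2\sigma^2/(2N)}\qquad(x\in\mathcal X,\ \lambda\in\mathbb R). \tag{3}$$

Put $I(z):=\sup_s\{sz-\log\mathbb Ee^{s\chi(\xi)}\}$. For $a>0$, Chernoff's inequality gives

$$\mathbb P[\pm\Delta(x)>a]\le e^{-Na^2/(2\sigma^2)},\qquad \mathbb P(G^c)\le e^{-NI(\gamma L)}. \tag{4}$$

**Lemma 1** *Let $a,h>0$. Put $K:=1$ if $\gamma LD<h$, and $K:=(1+2\gamma LD/h)^n$ otherwise. Each of the events*

$$G\cap\big[\min_{\mathcal X}\Delta<-a-h\big],\qquad G\cap\big[\max_{\mathcal X}\Delta>a+h\big]$$

*has probability at most $Ke^{-Na^2/(2\sigma^2)}$.*

**Proof:** Select a maximizer $y$ of $\mathcal Q$ on $\mathcal X$ and delete every $x$ with $\gamma L\|x-y\|<h$. Repeat on the remaining compact set until nothing is left. The selected points do not depend on the sample.

If $\gamma LD<h$, only one point is selected. Otherwise, with $r:=h/(\gamma L)$, the open balls of radius $r/2$ about the selected points are disjoint and lie in a ball of radius $D+r/2$. Comparing volumes, at most $K$ points are selected.

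If $x$ was deleted when $y$ was selected, then $\mathcal Q(x)\le\mathcal Q(y)$. On $G$, the sample means at $x$ and $y$ differ by at most $h$, so $\Delta(x)\ge\Delta(y)-h$. The first event therefore forces $\Delta(y)<-a$ at some selected point, and (4) with a union bound applies. For the second event, replace $Q$ by $-Q$. $\square$

## 3 The Sample Complexity Bound for Multistage Problems

Write $m:=T-1$. Besides stagewise independence, the conditions of [7] are the following, for $t=1,\dots,m$.

**(Mt.1)** There are compact sets $\mathcal X_t$ of diameter $D_t$ such that $X_1\subseteq\mathcal X_1$ and, for $t\ge2$, $X_t(x,\xi)\subseteq\mathcal X_t$ whenever $x\in\mathcal X_{t-1}$ and $\xi\in\operatorname{supp}(\xi_t)$.

**(Mt.2)** $Q_{t+1}(\cdot,\xi_{t+1})$ satisfies (A1) on $\mathcal X_t$ with constant $\sigma_t$.

**(Mt.3)** $Q_{t+1}(\cdot,\xi_{t+1})$ satisfies (A2) on $\mathcal X_t$ with modulus $\chi_t$.

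**(Mt.4)** For a.e. $\xi_{t+1}$, the restriction of $X_{t+1}(\cdot,\xi_{t+1})$ to $\mathcal X_t$ is continuous, that is, it is inner semicontinuous and has a closed graph.

We assume (Mt.1)–(Mt.3) throughout, and (Mt.4) only when $\delta=0$. After deleting a null set from the range of each $\xi_t$, the almost sure properties hold at every sample point. As in [7], the events appearing in the theorems are taken to be measurable.

Let $L_t,I_t,\Delta_t,G_t$ be the objects of Section 2 for $Q_{t+1}$ on $\mathcal X_t$, with a fixed $\gamma>1$. The error $\Delta_t$ is built from the *true* value function, so it depends only on the sample of stage $t+1$. Its extrema are always taken over $\mathcal X_t$.

A *plan* $\mathbf x$ consists of a root $x_1\in X_1$ and, for $t=2,\dots,m$, one decision

$$x_t=x_t(j_2,\dots,j_t)\in X_t(x_{t-1},\xi_t^{j_t})$$

at each node $(j_2,\dots,j_t)$ of the tree. These feasible sets lie in $\mathcal X_t$, and they are nonempty because $Q_t$ is finite. Let $\hat{\mathbb E}$ denote the average over all $(j_2,\dots,j_T)$. With the last decision minimized out, the cost of a plan is

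$$C(\mathbf x):=F_1(x_1)+\hat{\mathbb E}\Big[\sum_{t=2}^mF_t(x_t,\xi_t^{j_t})+Q_T(x_m,\xi_T^{j_T})\Big].$$

Different branches of the finite tree involve separate variables, so $\hat f(x_1)$ is the infimum of $C$ over the plans with root $x_1$. Define the *residuals* of a plan by

$$r_t:=F_t(x_t,\xi_t^{j_t})+\mathcal Q_{t+1}(x_t)-Q_t(x_{t-1},\xi_t^{j_t}),\qquad t=2,\dots,m.$$

By (2), they are nonnegative. From any root, they can be made arbitrarily small by choosing a near-minimizer in (2) at each node.

**Proposition 1** *Every plan satisfies*

$$C(\mathbf x)=f(x_1)+\sum_{t=1}^m\hat{\mathbb E}\,\Delta_t(x_t)+\sum_{t=2}^m\hat{\mathbb E}\,r_t. \tag{5}$$

*Consequently,*

$$\sum_{t=1}^m\min\Delta_t\ \le\ \hat f-f\ \le\ \sum_{t=1}^m\max\Delta_t\qquad\text{on }X_1. \tag{6}$$

*Moreover, $\hat S^\delta\neq\emptyset$ for $\delta>0$, and under (Mt.4) also for $\delta=0$.*

**Proof:** Put $q_t:=\hat{\mathbb E}\,Q_{t+1}(x_t,\xi_{t+1}^{j_{t+1}})$. Since $x_t$ does not depend on $j_{t+1}$, we have $q_t=\hat{\mathbb E}[\mathcal Q_{t+1}(x_t)+\Delta_t(x_t)]$. Therefore

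$$
\begin{aligned}
f(x_1)+\Delta_1(x_1)&=F_1(x_1)+q_1,\\
\hat{\mathbb E}[r_t+\Delta_t(x_t)]&=\hat{\mathbb E}\,F_t(x_t,\xi_t^{j_t})+q_t-q_{t-1},\qquad t=2,\dots,m.
\end{aligned}
$$

Adding these equations gives (5). Taking the infimum over the plans with a given root gives (6).

By (6), $\hat f$ is bounded on $X_1$, which settles the case $\delta>0$. Under (Mt.4), the plans form a nonempty closed subset of a finite product of compact sets, and $C$ is continuous on it. So $C$ has a minimizer, and its root minimizes $\hat f$. $\square$

The uniform estimate follows at once.

**Theorem 1** *For $T\ge2$ and $\epsilon>0$,*

$$\mathbb P\Big[\sup_{X_1}|\hat f-f|>\epsilon\Big]\le\sum_{t=1}^m\left(e^{-N_{t+1}I_t(\gamma L_t)}+2\max\Big\{1,\frac{6\gamma L_tD_t}{\epsilon/m}\Big\}^{n_t}\exp\Big\{-\frac{N_{t+1}\epsilon^2}{8\sigma_t^2m^2}\Big\}\right).$$

**Proof:** By (6), the event forces $\max|\Delta_t|>\epsilon/m$ for some $t$. Apply (4) to $G_t^c$, and apply Lemma 1 with $a=h=\epsilon/(2m)$, noting that $K\le\max\{1,3\gamma LD/h\}^n$. $\square$

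This is [7, Theorem 3], with $8$ in place of $32$ and $6$ in place of $2\rho$. Here $\rho$ is the covering constant of [7], for which that paper obtains the value $5$. The maximum with $1$ is not written in [7], but it cannot be omitted (see Example 1).

We turn to the main result. For $\alpha\in(0,1)$, call $(M_2,\dots,M_T)$ *viable* if $\mathbb P[\emptyset\ne\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$ whenever $N_t\ge M_t$ for all $t$. The *sample complexity* $N(\epsilon,\delta,\alpha)$ is the infimum of $\prod_tM_t$ over the viable vectors.

**Theorem 2** *Let $T\ge3$, $0\le\delta<\epsilon$ and $\eta:=(\epsilon-\delta)/m$. Assume (Mt.1)–(Mt.3), and also (Mt.4) if $\delta=0$. The probability that $\emptyset\ne\hat S^\delta\subseteq S^\epsilon$ fails is at most*

$$B(N_2,\dots,N_T):=\sum_{t=1}^m\left(e^{-N_{t+1}I_t(\gamma L_t)}+2\Big[\frac{18\gamma L_tD_t}{\eta}\Big]^{n_t}\exp\Big\{-\frac{N_{t+1}\eta^2}{8\sigma_t^2}\Big\}\right). \tag{7}$$

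*Hence every vector with $B\le\alpha$ is viable, and*

$$N(\epsilon,\delta,\alpha)\le\inf\Big\{\prod_{t=2}^TN_t:\ B(N_2,\dots,N_T)\le\alpha\Big\}.$$

This is [7, Theorem 4], with $18$ in place of $4\rho=20$.

**Proof:** Since $B$ is nonincreasing in each $N_t$, and $\hat S^\delta\ne\emptyset$ by Proposition 1, it suffices to show that $\mathbb P[\hat S^\delta\not\subseteq S^\epsilon]\le B$.

*Step 1: comparison with one plan.* Put $v^*:=\inf_{X_1}f$ and $\kappa:=(5/14-1/\sqrt8)\,m\eta>0$. Build a plan $\mathbf x^*$ from a deterministic root with $f(x_1^*)\le v^*+\kappa/m$, choosing each $x_t^*$ as a fixed function of $(x^*_{t-1},\xi_t^{j_t})$ so that $r_t\le\kappa/m$. If some $x$ lies in $\hat S^\delta\setminus S^\epsilon$, then (6) and (5) give

$$v^*+\epsilon+\sum_{t=1}^m\min\Delta_t<\hat f(x)\le\delta+C(\mathbf x^*)\le\delta+v^*+\kappa+\sum_{t=1}^m\hat{\mathbb E}\,\Delta_t(x_t^*).$$

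Thus $\hat S^\delta\not\subseteq S^\epsilon$ implies

$$\sum_{t=1}^m\big(\hat{\mathbb E}\,\Delta_t(x_t^*)-\min\Delta_t\big)>m\eta-\kappa. \tag{8}$$

*Step 2: the minima.* Let

$$J:=\{t:\gamma L_tD_t>\eta/4\},\qquad K_t:=(18\gamma L_tD_t/\eta)^{n_t},\qquad p_t:=e^{-N_{t+1}\eta^2/(8\sigma_t^2)}.$$

Let $H$ be the event that every $G_t$ occurs and $\min\Delta_t\ge-9\eta/14$ for all $t\in J$. For $t\in J$ we have $1+14\gamma L_tD_t/\eta\le18\gamma L_tD_t/\eta$. So (4) and Lemma 1, with $a=\eta/2$ and $h=\eta/7$, give

$$\mathbb P(H^c)\le\sum_{t=1}^me^{-N_{t+1}I_t(\gamma L_t)}+\sum_{t\in J}K_tp_t. \tag{9}$$

On $H$, each $\Delta_t$ is $2\gamma L_t$-Lipschitz, so every summand of (8) with $t\notin J$ is at most $\eta/2$. Hence, on $E:=H\cap[\hat S^\delta\not\subseteq S^\epsilon]$,

$$Z:=\sum_{t\in J}\hat{\mathbb E}\,\Delta_t(x_t^*)>m\eta-\kappa-\frac{9m\eta}{14}=\frac{m\eta}{\sqrt8}.$$

If $J$ is empty, then so is $E$, and (9) finishes the proof.

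*Step 3: the errors along the plan.* Otherwise, let $s^2:=\max_{t\in J}\sigma_t^2/N_{t+1}$ and $\lambda:=\eta/(\sqrt8\,s^2)$. Once the samples of stages $2,\dots,t$ are fixed, $\hat{\mathbb E}\,\Delta_t(x_t^*)$ is an average of values of $\Delta_t$ at fixed points. By convexity and (3), the integral of $\exp\{\lambda\hat{\mathbb E}\,\Delta_t(x_t^*)\}$ over the sample of stage $t+1$ is then at most $e^{\lambda^2s^2/2}$, for $t\in J$.

Now integrate the inequality $\mathbf 1_E\le\exp\{\lambda(Z-m\eta/\sqrt8)\}$ over the samples of stages $T,T-1,\dots,2$, in that order. Each step is a pointwise bound on a partial integral of $\mathbf 1_E$, so the choices in Step 1 need not be measurable. We obtain

$$\mathbb P(E)\le\exp\Big\{\frac{m\lambda^2s^2}{2}-\frac{\lambda m\eta}{\sqrt8}\Big\}=\exp\Big\{-\frac{m\eta^2}{16s^2}\Big\}\le\max_{t\in J}p_t\le\sum_{t\in J}K_tp_t,$$

where we used $m\ge2$ and $K_t\ge1$ for $t\in J$. Adding (9) completes the proof. $\square$

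Bounding each of the $2m$ terms of (7) by $\alpha/(2m)$ shows that it suffices to take

$$N_{t+1}\ge\max\left\{\frac{8\sigma_t^2m^2}{(\epsilon-\delta)^2}\Big[n_t\log\frac{18\gamma L_tD_tm}{\epsilon-\delta}+\log\frac{4m}{\alpha}\Big],\ \frac{\log(2m/\alpha)}{I_t(\gamma L_t)}\right\}.$$

Rounding up and multiplying over $t$ gives the explicit complexity estimate of [7], with its factor $(T-1)^{2(T-1)}$.

## 4 Concluding Remarks

In [7] the sample complexity bound is deduced by applying the uniform estimate at accuracy $(\epsilon-\delta)/2$. This turns the constant $32$ into $128$, rather than the stated $8$. The same deduction from Theorem 1 gives $32$, for every $T\ge2$. So Lemma 1, Proposition 1 and the two-line proof of Theorem 1 already replace the whole of the original argument.

The three steps in the proof of Theorem 2 are needed only to reach the bound exactly as stated. The gain arises because the optimal value of the SAA problem can be bounded above along a single plan. Along that plan the errors accumulate like $\sqrt{T-1}$ rather than $T-1$.

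The proof also uses less than was assumed. Of (Mt.4), it needs only the closed graph, and only for $t\le T-2$.

## Appendix A - Two Counterexamples

**Example 1** *The maximum with $1$ in Theorem 1 is necessary.* Let every feasible set be $[0,1]$, let $F_2(x,\xi_2)=\xi_2$ be standard normal, and let all other costs vanish. Then $\hat f-f$ is a Gaussian sample mean, so the probability in Theorem 1 is positive. Any constant $\chi_t\equiv L>0$ is admissible, and it gives $I_t(\gamma L)=\infty$. Without the maximum, the bound would tend to $0$ with $L$. $\square$

**Example 2** *The condition $T\ge3$ in Theorem 2, which is the range announced in [7], is necessary, even if $18$ is replaced by any other constant $c$.* Let $T=2$, $N_2=1$ and $\delta=0$. For an integer $k\ge2$ put

$$a:=\sqrt{(k\log k)/2},\qquad h:=a/k,\qquad p:=e^{-a^2/2}/12,\qquad \epsilon:=2a+h/2.$$

Let $X_1=\mathcal X_1:=\{0\}\cup\{1+i/k:1\le i\le k\}$. Let $\xi_2=(U,V)$ have independent components, where $V$ is uniform on $\{1,\dots,k\}$, and $U$ equals each of $\pm1$ with probability $p$ and is $0$ otherwise. Take $X_2(x,\xi)=\{x\}$ and continuous costs with

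$$F_1(0)=0,\qquad F_1(1+i/k)=2a+3h/4,$$

$$F_2(0,\xi_2)=aU,\qquad F_2(1+i/k,\xi_2)=-(a+h\mathbf 1_{[V=i]})U.$$

Then $f=F_1$ on $X_1$, and $S^\epsilon=\{0\}$. If the sample has $U=1$, then $\hat f(1+V/k)=a-h/4<a=\hat f(0)$. So the method fails with probability at least $p$.

Condition (A2) holds with $\chi\equiv3a$, and then $I(\gamma L)=\infty$. To check (A1) with $\sigma=1$, note that for all real $b$ and $s$,

$$e^{-b^2/2}(\cosh(sb)-1)\le3(e^{s^2/2}-1).$$

Indeed, the left side is at most $s^2$ when $|s|\le1$, and at most $e^{s^2/2}$ when $|s|\ge1$. Also $2p=e^{-a^2/2}/6$ and $2p/k\le e^{-(a+h)^2/2}/6$, because $ah+h^2/2\le2ah=\log k$. Hence, for each $x\in X_1$,

$$\mathbb Ee^{sQ_2(x,\xi_2)}\le1+2p\big(\cosh(sa)-1\big)+\frac{2p}k\big(\cosh(s(a+h))-1\big)\le e^{s^2/2}.$$

Finally, $L_1D_1/\epsilon\le3$ and $\epsilon^2/8\ge a^2/2+(\log k)/8$. So the bound (7), with $c$ in place of $18$, is at most $72c\gamma\,k^{-1/8}p$. This is smaller than $p$ for large $k$. $\square$
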